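\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\Best}{\mathrm{Best}}
\newcommand{\Curve}{\mathrm{Curve}}
\newcommand{\Fit}{\mathrm{Fit}}

\title{Active Tuning of $k$-Nearest Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many labels it takes to choose $k$ for the $k$-Nearest Neighbor algorithm before its training pool has been labeled. For soft predictions and a pool of $N$ examples, \citet{BH18} find a value of $k$ whose loss is within $\epsilon$ of the best from roughly $\frac{\log N}{\epsilon^3}$ label queries, by trying every scale of $k$. We show that in Euclidean space of any fixed dimension $d\geq 2$, for fixed small $\epsilon$, the right number is $\Theta(\log\log N)$. The upper bound holds for every unknown distribution and every target function, and the algorithm estimates the loss of all $N$ values of $k$ at once. It therefore uses exponentially fewer labels than there are scales to try.

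We also show where this saving ends. In general metric spaces the right number is $\Theta(\frac{\log N}{\epsilon^2})$, and this many labels are needed already in dimension $O(\log\log N)$. If predictions are made by majority vote, choosing $k$ takes $\Omega(N)$ labels even in the plane.
\end{abstract}

\section{Introduction}

Imagine that you hold $N$ unlabeled examples and are deciding whether to have them labeled for use in a $k$-Nearest Neighbor ($k$-NN) predictor. The value of doing so depends on $k$, and the usual way of choosing $k$, cross-validation, needs the very labels you have not yet bought. How many labels must you buy to learn which $k$ to use, and how well it will do?

\paragraph{Trying every scale:}
\citet{BH18} introduced this tuning problem. They consider soft predictions, where $k$-NN outputs the average label of the $k$ nearest examples, and show that the loss of any one $k$ can be estimated from a number of labels independent of $k$ and $N$. The loss varies slowly with $\log k$, so a search over a geometric grid finds a nearly best $k$ from about $\log N$ labels at constant accuracy.

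It is not obvious that any scale can be skipped. The $k$ nearest neighbors of a point are a negligible part of its $1000k$ nearest neighbors, so different scales predict from essentially disjoint sets of labels. The loss need not be convex or unimodal in $k$. It can be flat except for one narrow dip, and then its values elsewhere do not indicate where the dip is.

\paragraph{Sharing labels between scales:}
We show that in Euclidean space one can nevertheless skip almost all of the scales. The pool and the test points come from the same distribution, so the labels that one point sees at a large scale are seen by other points at small scales. We use this to divide the values of $k$ into a bounded number of ranges, in each of which a single cheaply learned function can stand in for the target. The loss may still vary within a range, but its variation can be computed from the stand-in and the unlabeled geometry. The endpoints of the ranges are found by binary search on a quantity that, unlike the loss, is monotone in the scale.

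\section{Our Results}

We measure soft predictions by the $p$th-power loss, for a positive integer $p$. The best bound we know of for finding an $\epsilon$-approximately-best $k$ is the one of \citet{BH18}, namely
\[
O\Big(\frac{p^2\log N}{\epsilon^3}\big(\log\log N+\log p+\log\tfrac1\epsilon\big)\Big)
\]
queries. We know of no earlier lower bound for this task.

Our main result (Theorem \ref{thm:main}) is that for any unknown distribution on $\R^d$, the losses of all $k\in\{1,\dots,N\}$ can be estimated simultaneously to within $\pm\epsilon$ from $p^{O(1)}(d/\epsilon)^{O(d)}\log\log N$ queries. No smoothness, density or margin assumption is made. The proof rests on the Surrogate Lemma (Lemma \ref{lm:surrogate}), which approximates a function on all $J$ levels of a hierarchical partition at a cost logarithmic in $J$. For every $p$, we show (Theorem \ref{thm:plane}) that $\Omega(\log\log N)$ queries are necessary in the plane, even to find one good $k$.

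For arbitrary metric spaces we reduce the cost of choosing $k$ to $O(\frac{p^2\log N}{\epsilon^2})$ (Theorem \ref{thm:general}). For fixed $p$ we prove a lower bound of $\Omega(\frac{1}{\epsilon^2}\min\{2^{\Omega(d)},\log N\})$ in $\R^d$ (Theorem \ref{thm:hubs}). So the general bound is optimal in both $N$ and $\epsilon$, and the factor multiplying $\log\log N$ in the main theorem must be exponential in $d$. For fixed $p$ and small fixed $\epsilon$, the cost of tuning is thus $(\log N)^{o(1)}$ when $d=o(\frac{\log\log N}{\log\log\log N})$, and it is $\Theta(\log N)$ when $d$ exceeds a constant times $\log\log N$. Finally, for hard predictions we show (Theorem \ref{thm:hard}) that one cannot beat labeling the whole pool by more than a constant factor, even in the plane.

The main theorem is about growth in $N$. Its constants are large, we have not optimized the running time, and we do not determine the best dependence on $\epsilon$ in fixed dimension. Our lower bounds do not cover $d=1$.

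\section{Preliminaries and Related Work}

\subsection{Choosing $k$ and Estimating the Loss Curve}
\label{subsec:tasks}

Let $\calD$ be a distribution on a metric space $X$ and let $f:X\to\{0,1\}$ be the target. The pool $S=(s_1,\dots,s_N)$, with $N\geq4$, is drawn iid from $\calD$. The \emph{order from $x$} lists the pool by increasing distance to $x$, with ties broken by index. Write $A_kf(x)$ for the average of $f$ over the first $k$ members in this order, and let
\[
\loss_k=\E_{x\sim\calD}\,|A_kf(x)-f(x)|^p .
\]
This quantity depends on $S$. We consider two tasks.
\begin{enumerate}
\item $\Best(\epsilon)$: output a $k$ that is \emph{$\epsilon$-approximately-best}, meaning $\loss_k\leq\min_{k'}\loss_{k'}+\epsilon$.
\item $\Curve(\epsilon)$: output estimates of $\loss_1,\dots,\loss_N$ that are all correct to within $\pm\epsilon$.
\end{enumerate}
An algorithm for $\Curve(\epsilon/2)$ also solves $\Best(\epsilon)$. Our algorithms work in the active model. They do not know $\calD$, may draw further unlabeled examples, and may adaptively query $f$ only on examples they have been given. Our lower bounds hold even for algorithms that know $\calD$ and may query any point. Logarithms are base 2.

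Success is required with probability $\frac23$ over both $S$ and the algorithm's randomness, which is the second of the three models of \citet{BH18}. The main theorem does need the pool to be drawn from $\calD$. To see why, let $\calD$ be a point mass at $0\in\R$ with $f(0)=1$, let $S=(1,\dots,N)$, and let $f$ be $1$ on just one hidden block $(2^{j-1},2^j]$ of the pool. For small $\epsilon$, every approximately-best $k$ lies in $(2^{j-1},2^{j+1})$, and finding such a $k$ takes $\Omega(\log N)$ queries.

We use the following fact.
\begin{lemma}[\citealp{BH18}]
\label{lm:grid}
If $k_1\leq k_2$, then $|\loss_{k_1}-\loss_{k_2}|\leq p(1-\frac{k_1}{k_2})$.
\end{lemma}

Predicting the success of learning from few labels goes back to \citet{KR98}, and active testing is due to \citet{BBBY12}. Apart from \citet{BH18}, two works are close to our question. \citet{BBG20} estimate the smallest error of a Nadaraya--Watson predictor over diagonal rescalings whose entries lie in a small range, whereas our concern is the cost of a wide range of scales. \citet{KSU18} choose the scale of a compressed 1-NN rule by an active procedure resembling binary search. Their guarantee is a constant-factor approximation of a generalization bound, rather than an additive approximation of the actual loss.

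\subsection{Hierarchies and Tests}
\label{subsec:tests}

A \emph{hierarchy} on a finite set $P$ is a sequence $\calG=(\calG_0,\dots,\calG_J)$ of partitions of $P$ into \emph{cells}, each partition refining the next, with $\calG_J=\{P\}$. Our hierarchies are random and can be sampled without labels. To draw a \emph{random chain}, draw $\calG$ and an independent uniform $x\in P$, and let $C_0\subseteq\dots\subseteq C_J$ be the cells containing $x$.

Let $\calF$ be a finite class of functions $P\to[-1,1]$, closed under negation, whose members we call \emph{tests}. For nonempty $C\subseteq P$ and $g:P\to[-1,1]$, define
\[
\|g\|_C=\max_{\varphi\in\calF}\frac{1}{|C|}\sum_{y\in C}g(y)\varphi(y).
\]
A sample size $q$ is \emph{$\delta$-sufficient} if, for all such $C$ and $g$, estimating these averages from $q$ iid uniform points of $C$ has expected maximum error at most $\delta/2$. If the tests have at most $\Gamma(q)$ distinct restrictions to any $q$ points, then symmetrization and Massart's finite class lemma bound this expected error by
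\begin{equation}
\label{eq:massart}
2\sqrt{2\ln\Gamma(q)/q}.
\end{equation}

We need two standard geometric facts. By Sauer's lemma, halfspaces in $\R^d$ cut out at most $(q+1)^{d+1}$ subsets of $q$ points, and the same holds for balls. By comparing volumes, a ball of radius $R$ can be covered by $(1+2R/r)^d$ balls of radius $r$. We write $B(z,r)$ for the closed ball.

\section{The Surrogate Lemma}

A function $h$ with small $\|f-h\|_C$ can stand in for $f$ on the cell $C$. The next lemma says that, after a short search, a number of labels independent of $J$ yields such a surrogate for every cell of a random chain.

\begin{lemma}[Surrogate Lemma]
\label{lm:surrogate}
Let $f:P\to\{0,1\}$ and $\delta\in(0,\frac12)$, and let $q$ be $\delta$-sufficient. There is an algorithm that makes $q\delta^{-O(1)}\log(J+2)$ queries and outputs a randomized procedure $\Fit$. Given a chain, $\Fit$ makes at most $q/\delta^2$ queries and returns functions $h_0,\dots,h_J:P\to[0,1]$. With probability at least $0.9$, the procedure that is output satisfies
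\[
\E\,\|f-h_j\|_{C_j}\leq8\delta\qquad\text{for all }0\leq j\leq J,
\]
where the expectation is over a fresh random chain and the coins of $\Fit$.
\end{lemma}

The proof uses the boosting proof of the weak regularity lemma \citep{FK99,TTV09}, with the level of each boosting step found by binary search. The search tolerates noise by the known method of making a shortlist with multiplicative weights \citep{KK07,BOH08,EKS16}. We need the following version, which we prove afterwards.

\begin{lemma}
\label{lm:search}
Let $a(0)\geq\dots\geq a(n)$ be unknown reals, and set $a(-1)=\infty$ and $a(n+1)=-\infty$. Suppose each probe of an index $j$ returns a fresh estimate that is within $\delta$ of $a(j)$ with probability at least $0.9$. For $\eta\in(0,\frac12)$, we can find with probability $1-\eta$ an index $j\in\{-1,\dots,n\}$ such that $a(j)\geq2\delta$ and $a(j+1)\leq8\delta$, using $O(\log(n+2)\log^2\frac1\eta)$ probes.
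\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm:surrogate}]
A list of levels $J=j_0\geq j_1\geq\dots\geq j_i\geq0$ defines functions $g_0,\dots,g_i:P\to[0,1]$ along a chain as follows. Let $g_0\equiv\frac12$. For $r=1,\dots,i$, query $q$ uniform points of $C_{j_r}$, let $\varphi_r\in\calF$ maximize the sample average of $(f-g_{r-1})\varphi_r$, and let $g_r$ be $g_{r-1}+\delta\varphi_r$ clipped to $[0,1]$. With the levels held fixed, put
\[
a_i(j)=\E\,\|f-g_i\|_{C_j}\qquad(0\leq j\leq j_i).
\]

The function $g_i$ depends only on $C_{j_i},\dots,C_J$ and independent coins. Hence, for $j\leq j_i$,
\begin{equation}
\label{eq:uniform}
\text{conditioned on $(\calG,C_j,g_i)$, the point $x$ is uniform in $C_j$.}
\end{equation}
In particular, for $j<j_i$, the average of $(f-g_i)\varphi$ on $C_{j+1}$ is the conditional expectation of its average on $C_j$. A maximum of expectations is at most the expected maximum, so $a_i(j+1)\leq a_i(j)$.

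To probe $a_i(j)$, draw a chain, compute $g_i$, and estimate $\|f-g_i\|_{C_j}$ from $q$ new points of $C_j$. This costs $(i+1)q$ queries and gives a number in $[0,1]$ whose mean is within $\delta/2$ of $a_i(j)$. The average of $O(\delta^{-2})$ repetitions is a probe in the sense of Lemma \ref{lm:search}.

The algorithm starts with $j_0=J$. Given $j_0,\dots,j_i$, it applies Lemma \ref{lm:search} to $a_i$ with $n=j_i$ and $\eta=\delta^2/10$, and calls the result $j_{i+1}$. It stops when the result is $-1$, and it gives up, with an arbitrary output, if it has not stopped after $\lfloor\delta^{-2}\rfloor$ searches. The procedure $\Fit$ computes all the $g_i$ and returns $h_j=g_i$ for $j_{i+1}<j\leq j_i$. Both query bounds follow.

With probability at least $0.9$ every search succeeds. Assume this, and suppose $j_{i+1}\geq0$. By \eqref{eq:uniform} and the choice of $q$,
\[
\E[(f-g_i)(x)\,\varphi_{i+1}(x)]\geq a_i(j_{i+1})-2\cdot\tfrac\delta2\geq\delta .
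\]
Clipping can only move a value closer to $f(x)$, so
\[
\E(f-g_{i+1})(x)^2\leq\E(f-g_i)(x)^2-2\delta^2+\delta^2 .
\]
The initial value is $\frac14$. The algorithm therefore stops within $\frac{1}{4\delta^2}+1\leq\lfloor\delta^{-2}\rfloor$ searches. Every level $j$ then lies in exactly one range $(j_{i+1},j_i]$, and monotonicity gives $a_i(j)\leq a_i(j_{i+1}+1)\leq8\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:search}]
Call $j$ \emph{borderline} if $a(j)\in[4\delta,6\delta]$, and let $j^*$ be the last index with $a(j^*)\geq5\delta$. Give each of $0,\dots,n$ weight 1. Repeat the following $t=O(\log\frac{n+2}{\eta})$ times, or until no weight remains. Probe a weighted median $j$ and set its weight to 0. If the estimate is at least $5\delta$, halve the weights below $j$, and otherwise halve those above $j$. Each step removes at least a quarter of the total weight.

With probability $1-\eta/2$, at most $t/5$ probes are inaccurate. An accurate probe of an index that is not borderline halves neither the weight of $j^*$ nor that of $j^*+1$. Choose $t$ so that $2^{-t/5}>(n+1)(3/4)^t$. Then the shortlist consisting of $-1$, $n+1$ and the probed indices contains either a borderline index or both $j^*$ and $j^*+1$.

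Now bisect the shortlist, taking medians of $O(\log\frac t\eta)$ probes so that all estimates are accurate with probability $1-\eta/2$. If an estimate falls in $[3\delta,7\delta]$, its index is a valid output. Otherwise we end with consecutive entries $u<v$ of the shortlist such that $a(u)>6\delta$ and $a(v)<4\delta$. In that case the shortlist has no borderline index, so $(u,v)=(j^*,j^*+1)$, and we output $u$. The number of probes is $t+O(\log t\log\frac t\eta)$.
\end{proof}

\section{Estimating the Loss Curve in $\R^d$}

\begin{theorem}[main theorem]
\label{thm:main}
Let $d,p\geq1$ and $\epsilon\in(0,\frac12)$. There is an algorithm that solves $\Curve(\epsilon)$ for every unknown distribution $\calD$ on $\R^d$ and every target $f$, using
\[
p^{O(1)}(d/\epsilon)^{O(d)}\log\log N
\]
queries on $2N+O(\epsilon^{-3})$ unlabeled examples.
\end{theorem}

Two ingredients let us apply the Surrogate Lemma. The first is a hierarchy in which, for every $k$, most points have their $k$ nearest neighbors inside a cell of size comparable to $k$. The second is a class of tests, the same for all $k$, that determines the loss inside such a cell.

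\subsection{A Hierarchy That Preserves Neighborhoods}

Let $P$ be a list of $n$ points of $\R^d$, where repeated points count as different members. For $x\in P$ and $t\leq n$, let $r_t(x)$ be the least $r$ such that $B(x,r)$ contains at least $t$ members. Thus fewer than $t$ members are at distance less than $r_t(x)$ from $x$. We say that $x$ is \emph{$t$-intact} in a set $C\ni x$ if one of the following holds:
\begin{enumerate}
\item $r_t(x)>0$ and $C$ contains every member in $B(x,r_t(x))$;
\item $r_t(x)=0$ and $C$ contains at least $t$ members located at $x$.
\end{enumerate}

\begin{lemma}
\label{lm:hierarchy}
There is a random hierarchy on $P$ with $J=\lceil\log n\rceil$ such that the cells of $\calG_j$ have size at most $2^j$ and, for all $j$ and $t$, a random chain satisfies
\[
\Pr[\text{$x$ is not $t$-intact in $C_j$}]\leq c_0d^2(t/2^j)^{1/(d+1)},
\]
where $c_0\geq1$ is an absolute constant.
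\end{lemma}

This is a recursive form of the sphere separator theorem of \citet{MTTV97}. We follow the elementary argument of \citet{SW98} and \citet{HP11}, together with the cones of \citet{Stone77} and the ball growing of \citet{Awe85}. We give a proof because we need one distribution that serves every $t$ and allows repeated points.

\begin{proof}
Let $\beta=6^{-d}/2$. We split a set $C$ of size $c\geq2$ into an inner part $I$ and the rest. Let $B(z,\rho)$ be a smallest ball containing at least $\beta c$ members of $C$. If $\rho=0$, let $I$ be the first $\lceil\beta c\rceil$ members of $C$ located at $z$.

If $\rho>0$, rescale so that $\rho=1$, and let $\nu(r)=|C\cap B(z,r)|$. Since $6^d$ balls of radius $\frac45$ cover $B(z,2)$, we have $\nu(2)\leq c/2\leq2^{3d}\nu(1)$. Hence some $a\in[1,2-\frac1{3d}]$ satisfies $\nu(a+\frac1{3d})\leq2\nu(a)$. Draw $R$ uniformly from $[a,a+\frac1{6d}]$ and let $I=C\cap B(z,R)$. In both cases $\beta c\leq|I|\leq c/2$.

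Split recursively from $P$ down to singletons, and let $\calG_j$ consist of the maximal sets of size at most $2^j$ that arise.

Fix $t$. A split \emph{damages} $x$ if $x$ is $t$-intact in $C$ but not in its new part. Put $\lambda=\lambda(c)=150(t/c)^{1/(d+1)}$, and suppose $\lambda\leq\frac1{6d}$. We claim that the expected number of damaged members is at most $25d\lambda\,\E|I|$.

Cover $\R^d$ by $9^d$ cones with apex $z$, in each of which any two unit directions are within distance $\frac12$. If $x,x'$ lie in one cone at distances $u\geq v$ from $z$, then
\begin{equation}
\label{eq:cone}
\|x-x'\|^2\leq u^2+v^2-\tfrac74uv\leq(u-v/3)^2 .
\end{equation}
Suppose $\rho=1$. Members at the same location stay together, so a damaged $x$ has $r_t(x)>0$ and $\big|\|x-z\|-R\big|\leq r_t(x)$. There are three cases.
\begin{enumerate}
\item $r_t(x)\leq\lambda$. At most $2\nu(a)\leq2|I|$ such members can be damaged, each with probability at most $12d\lambda$.
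\item $r_t(x)>\lambda$ and $\|x-z\|\leq6$. Cover $B(z,6)$ by $(25/\lambda)^d$ balls of diameter $\lambda$. A ball containing such an $x$ has fewer than $t$ members, so this case accounts for at most $t(25/\lambda)^d$ members.
\item $\|x-z\|>6$. Then $r_t(x)\geq\|x-z\|-2$. In each cone, take the farthest damaged $x$ of this kind. By \eqref{eq:cone}, the others are at distance less than $r_t(x)$ from it. So this case accounts for at most $9^dt$ members.
\end{enumerate}
Suppose instead $\rho=0$. A damaged $x\neq z$ has $r_t(x)\geq\|x-z\|$, and \eqref{eq:cone} again allows at most $9^dt$ of these. A damaged member located at $z$ lies in a part with fewer than $t$ members located at $z$, so there are at most $2t$ of those. For either value of $\rho$, the members outside case 1 number at most $2t(25/\lambda)^d\leq\lambda\beta c\leq\lambda|I|$. This proves the claim.

Every member is $t$-intact in $P$. One that is not $t$-intact in its cell of $\calG_j$ was therefore damaged in a split with $c>2^j$. If $\lambda(2^j)\leq\frac1{6d}$, charge $25d\lambda(c)$ to each member of the inner part of each such split. Between two charges to the same member, $c$ at least halves. So each member is charged at most
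\[
25d\,\lambda(2^j)\sum_{i\geq0}2^{-i/(d+1)}\leq100d^2\lambda(2^j).
\]
This bounds the probability in the lemma. If $\lambda(2^j)>\frac1{6d}$, the same bound exceeds 1.
\end{proof}

\subsection{Tests That Determine the Loss}

Let $P$ consist of the pool $S$ and a further list $T$ of $N$ examples, which serve as test points. For $C\subseteq P$ and $h:P\to[0,1]$, let $A_k^Ch(x)$ be the average of $h$ over the first $k$ members of $S\cap C$ in the order from $x$, or $0$ if $|S\cap C|<k$. Define
\[
\ell_k(C,h)=\frac{2}{|C|}\sum_{x\in T\cap C}\Phi\big(h(x),A^C_kh(x)\big),\qquad
\Phi(y,a)=y(1-a)^p+(1-y)a^p .
\]
Then $\ell_k\in[0,2]$, and $\Phi(y,a)=|a-y|^p$ for $y\in\{0,1\}$. The function $\Phi$ is $p$-Lipschitz in $a$. It is affine in $y$, with slope $\psi(a)=(1-a)^p-a^p$.

For an integer $m$, let $\calF_m$ consist of the following functions and their negatives.
\begin{enumerate}
\item The indicator of an initial segment of the pool in the order from some point of $\R^d$.
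\item The function that is $0$ on $S$ and equals $\psi(\pi(x))$ at $x\in T$, where $\pi$ is a \emph{small predictor}. A small predictor is given by a list of $m$ pool members (repeats allowed), a bit for each entry, and an integer $1\leq\kappa\leq m$. It outputs the average bit of the first $\kappa$ entries in the order from $x$, with repeated entries taken in list order.
\end{enumerate}
An initial segment is the union of an open ball with the intersection of a closed ball and a prefix of the indices. So the first kind has at most $(q+1)^{2d+3}$ restrictions to $q$ points. For two entries of a list, the set of $x$ from which one precedes the other is a halfspace, the empty set or $\R^d$. So the second kind has at most $m2^m(q+1)^{(d+1)m^2}$ restrictions. By \eqref{eq:massart}, some $q=(dm/\delta)^{O(1)}$ is $\delta$-sufficient for $\calF_m$, regardless of $N$.

\begin{lemma}
\label{lm:loss}
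Let $M\geq1$, $\epsilon\in(0,1)$ and $m=\lceil128Mp^2/\epsilon^2\rceil$, and use the tests $\calF_m$. If $|C|\leq2Mk$, then every $h:P\to[0,1]$ satisfies
\[
|\ell_k(C,f)-\ell_k(C,h)|\leq2\epsilon+6pM\|f-h\|_C .
\]
\end{lemma}

\begin{proof}
We first find a small predictor $\pi$ such that $|\pi-A_k^Cf|$ averages at most $\frac{\epsilon}{2p}$ over $T\cap C$. If $|S\cap C|<k$, take all bits to be 0. Otherwise draw $m$ iid uniform members of $S\cap C$ with their labels, and let $\kappa=\lceil\mu\rceil$, where $\mu=mk/|S\cap C|\in[\frac{m}{2M},m]$.

Fix $x$. Let $Z$ count the entries that are among the first $k$ members of $S\cap C$ from $x$, and let $Y$ be the sum of their labels. These variables have means $\mu$ and $\mu A_k^Cf(x)$, and variances at most $\mu$. The $Z$ entries come first in the order from $x$, so $|\kappa\pi(x)-Y|\leq|\kappa-Z|$. Therefore
\[
\mu\,\E|\pi(x)-A_k^Cf(x)|\leq2+\E|Z-\mu|+\E|Y-\mu A_k^Cf(x)|\leq4\sqrt\mu .
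\]
Since $4/\sqrt\mu\leq\frac{\epsilon}{2p}$, some draw gives the desired $\pi$. Only its existence is used.

Now replace $f$ by $h$ in the first argument of $\Phi$. This changes $\ell_k$ by $\frac{2}{|C|}\sum_{T\cap C}(h-f)\,\psi(A_k^Cf)$. As $\psi$ is $2p$-Lipschitz, the test built from $\pi$ bounds the absolute change by $2\epsilon+2\|f-h\|_C$. Next replace $f$ by $h$ in the second argument. Tests of the first kind give $|A_k^Cf(x)-A_k^Ch(x)|\leq\frac{|C|}{k}\|f-h\|_C$, so this step changes $\ell_k$ by at most $4pM\|f-h\|_C$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We achieve error $10\epsilon$, which suffices after rescaling $\epsilon$. If $N=O(\epsilon^{-3})$, we label the whole pool and $O(\epsilon^{-2}\log N)$ fresh examples, and output the empirical losses. Otherwise draw $T$, consisting of $N$ fresh examples. By Hoeffding's inequality and a union bound, with probability at least $0.99$ each of the $N$ quantities
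\[
\loss^T_k=\frac1N\sum_{x\in T}|A_kf(x)-f(x)|^p
\]
is within $\epsilon$ of $\loss_k$. Let $P$ list $S$ and $T$ together in uniformly random order, and use the hierarchy of Lemma \ref{lm:hierarchy}, which does not depend on which members belong to $S$. Set
\[
\tau=\lceil8\ln(400/\epsilon)\rceil,\qquad M=\tau(c_0d^2/\epsilon)^{d+1},\qquad
j(k)=\min\{J,\lceil\log(Mk)\rceil\},\qquad\delta=\frac{\epsilon}{48pM}.
\]
Cells at level $j(k)$ have size at most $2Mk$. Let $K$ be the set of integers $\lceil(1+\epsilon/p)^i\rceil\leq N$ with $i\geq0$, so that $|K|=O(\frac p\epsilon\log N)$. By Lemma \ref{lm:grid}, rounding $k$ down to an element of $K$ changes $\loss_k$ by at most $\epsilon$.

The algorithm obtains $\Fit$ from the Surrogate Lemma, using the tests of Lemma \ref{lm:loss}. It then runs $\Fit$ on $O(\epsilon^{-2}\log|K|)$ fresh chains. For each $k\in K$ it outputs the average of $\ell_k(C_{j(k)},h_{j(k)})$ over these chains. Computing these numbers requires no further labels. The number of queries is
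\[
q\delta^{-O(1)}\big(\log(J+2)+\log|K|\big)=p^{O(1)}(d/\epsilon)^{O(d)}\log\log N .
\]

By Hoeffding's inequality, with probability at least $0.99$ every output is within $\epsilon$ of its mean. If the Surrogate Lemma succeeds, Lemma \ref{lm:loss} puts this mean within $2\epsilon+48pM\delta=3\epsilon$ of $\E\,\ell_k(C_{j(k)},f)$. It remains to show that, with probability at least $0.99$ over the examples and their order,
\begin{equation}
\label{eq:local}
\big|\E\,\ell_k(C_{j(k)},f)-\loss_k^T\big|\leq4\epsilon\qquad\text{for all }k .
\end{equation}

The left side is at most twice the probability, over the chain, that $A_k^{C_{j(k)}}f(x)\neq A_kf(x)$. This probability is 0 if $j(k)=J$. Otherwise let $t=\tau k\leq2N$. By Lemma \ref{lm:hierarchy}, $x$ is $t$-intact in $C_{j(k)}$ except with probability $\epsilon$. When it is, let $U$ be the first $t$ members of $C_{j(k)}\cap B(x,r_t(x))$ in the list $P$.

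If $|U\cap S|\geq k$, the two predictions agree. Indeed, for $r_t(x)>0$ the $k$ nearest pool members lie in $B(x,r_t(x))$, and hence in the cell. For $r_t(x)=0$, both predictions equal $f(x)$.

Given the list of locations in $P$, the positions occupied by $S$ form a uniformly random half, independent of the chain. By Hoeffding's inequality for sampling without replacement, the event that $x$ is $t$-intact and $|U\cap S|<k$ has probability at most $e^{-t/8}\leq(\epsilon/400)^k$. These bounds sum over $k$ to less than $\epsilon/100$. So by Markov's inequality, with probability at least $0.99$ over the examples and their order, this event has probability at most $\epsilon$ over the chain for every $k$. This proves \eqref{eq:local}.

The errors add up to $10\epsilon$, and the failure probabilities to less than $\frac13$.\qed

\section{Choosing $k$ in General Metric Spaces}

Without geometry we must examine every scale. We can still share samples between nearby values of $k$, and avoid a union bound over scales by the median elimination method of \citet{EMM06}.

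\begin{theorem}
\label{thm:general}
In any metric space and for any fixed pool, $\Best(\epsilon)$ can be solved using $O(\frac{p^2\log N}{\epsilon^2})$ queries on $N+O(\frac{p\log N}{\epsilon^2})$ unlabeled examples.
\end{theorem}

\begin{proof}
Divide $\{1,\dots,N\}$ into $L=O(p\log N)$ blocks of consecutive integers, each with ratio at most $1+\frac1p$ between its largest and smallest element. Consider a block with largest element $k_0$. As in \citet{BH18}, draw $x\sim\calD$ and $p$ iid uniform ranks from $\{1,\dots,k_0\}$, and query $x$ and its neighbors of these ranks. Let $V$ be the largest of the ranks if all $p$ neighbors disagree with $x$, and let $V=k_0+1$ otherwise. For each $k$ in the block,
\[
\Pr[V\leq k]=(k/k_0)^p\,\loss_k,\qquad(k/k_0)^p\geq1/e .
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality, $O(\alpha^{-2}\log\frac1\eta)$ copies of $V$ estimate all losses in the block to within $\alpha$ with probability $1-\eta$. They therefore also estimate the minimum of these losses, which we call the \emph{value} of the block.

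In round $r=1,2,\dots$, estimate the value of each surviving block with $\alpha_r=\frac{\epsilon}{12}(\frac34)^r$ and $\eta_r=2^{-r}/12$, and keep the better half, rounding up. By Markov's inequality, with probability $1-3\eta_r$ the best block and more than half of all blocks are estimated accurately. In that case the best surviving value rises by at most $2\alpha_r$. So with probability $\frac34$ the last remaining block has value within $\frac\epsilon2$ of the optimum. Estimate its losses with $\alpha=\frac\epsilon4$ and $\eta=\frac1{12}$, and output the minimizer. We use $\sum_rO(L2^{-r}r/\alpha_r^2)=O(L/\epsilon^2)$ copies of $V$, each costing $p+1$ queries.
\end{proof}

\section{Lower Bound Results}

In this section, $o(1)$ terms tend to zero as $N\to\infty$, uniformly in $k$.

\subsection{The Plane}

\begin{theorem}
\label{thm:plane}
Fix $p\geq1$ and $0<\epsilon\leq2^{-p}/13$. In $\R^2$, $\Best(\epsilon)$ requires $(1-o(1))\log\log N$ queries.
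\end{theorem}

\begin{proof}
We construct one distribution and $(\log N)^{1-o(1)}$ targets whose good values of $k$ are disjoint.

Let $u_1,\dots,u_4$ be the unit vectors at angles $-50^\circ,0^\circ,50^\circ,180^\circ$. Let $\calD$ be uniform on the points $10^tu_a$, where $t\in\{0,\dots,N^3-1\}$ is called the \emph{time} and $a$ the \emph{ray}. For $x=10^tu_a$ and $y=10^su_b$,
\[
\|x-y\|^2-\|x\|^2=10^{s+t}\big(10^{s-t}-2\langle u_a,u_b\rangle\big).
\]
The last factor lies in $[-2,-1]$ if $s<t$ and $\langle u_a,u_b\rangle>0$. It is positive if $s>t$ or $\langle u_a,u_b\rangle<0$. So if no pool member has time $t$, the order from $x$ begins with the earlier pool members on the rays that $x$ \emph{sees}, latest first. Here ray 1 sees rays 1 and 2, ray 2 sees rays 1, 2 and 3, ray 3 sees rays 2 and 3, and ray 4 sees only itself.

Let $w_\lambda(t)=\lfloor t/(\lambda N^2)\rfloor\bmod2$ be the square wave with parameter $\lambda$. Let $\Lambda=\lceil\log N\rceil^4$, and let $L$ be the largest integer with $\Lambda^{5L+3}\leq N^{1/4}$. For $1\leq i\leq L$, put $\lambda=\Lambda^{5i}$. The target $f_i$ equals $w_\lambda$ on rays 1 and 3, $1-w_\lambda$ on ray 2, and $w_{\lambda\Lambda^2}$ on ray 4.

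Fix $i$. With probability $1-o(1)$ the pool times are distinct and, by Chernoff bounds and a union bound over polynomially many intervals, the following hold.
\begin{enumerate}
\item For each $k\leq N^{1/4}$, any $k\sqrt\Lambda N^2$ consecutive times contain at least $k$ pool members on each ray.
\item If a time interval on a ray with wave parameter $\lambda'$ contains $n$ pool members, then the numbers labeled 0 and 1 differ by $O(\lambda'+\sqrt{n\log N}+\log N)$.
\end{enumerate}
Squared distance is strictly convex along a ray, so on each ray the $k$ nearest neighbors of a point are exactly the pool members in some time interval. We compare three ranges of $k$.

For $k\geq\lambda\Lambda^3$, property 2 makes every prediction $\frac12+o(1)$. So $\loss_k=2^{-p}+o(1)$.

For $k=\lambda\Lambda$, property 1 shows that all but an $o(1)$ fraction of the test points find their neighbors on the rays they see, within the preceding $k\sqrt\Lambda N^2$ times. On rays 1, 2 and 3 their predictions are $\frac12+o(1)$ by property 2. On ray 4, the wave is constant on that interval for all but an $o(1)$ fraction of the test points, and then the prediction is exact. So $\loss_k=\frac34\cdot2^{-p}+o(1)$.

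For $k\leq\lambda/\Lambda$, the same reasoning shows that almost all test points on rays 1, 2 and 3 share their value of $w_\lambda$ with all their neighbors. For such $x$ on ray 1 or 3, the error $|A_kf_i(x)-f_i(x)|$ is the fraction of its neighbors on ray 2. For $x$ on ray 2, it is the fraction off ray 2. Condition on the pool times, whose gaps are at most $\sqrt\Lambda N^2$ with probability $1-o(1)$. The rays of the pool members, in time order, are iid uniform, and we extend this sequence infinitely into the past. Let $Z_r$ be the mean of the three fractions for a test time just after the $r$th pool time. Then
\[
\E Z_r=\tfrac13\big(\tfrac12+\tfrac23+\tfrac12\big)=\tfrac59 .
\]
Except with probability $e^{-\Omega(\sqrt N)}$, the last $\lceil\sqrt N\rceil$ rays up to position $r$ determine $Z_r$. So the average of the $Z_r$, weighted by the gap lengths, has variance $O(\sqrt{\Lambda/N})$. By Chebyshev's inequality and a union bound over $k\leq N^{1/4}$, with probability $1-o(1)$ all these averages are $\frac59+o(1)$. Jensen's inequality gives $\loss_k\geq\frac34(\frac59)^p-o(1)$.

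Since $\frac34\big((\frac59)^p-2^{-p}\big)\geq2^{-p}/12$, with probability $1-o(1)$ every $\epsilon$-approximately-best $k$ for $f_i$ lies in $(\Lambda^{5i-1},\Lambda^{5i+3})$. These $L$ intervals are disjoint. Choose $i$ uniformly. The unlabeled examples and the coins are independent of $i$, and once they are fixed, an algorithm making $q$ queries has at most $2^q$ possible outputs. Its success probability is therefore at most $2^q/L+o(1)$, where $L=\Theta(\log N/\log\log N)$.
\end{proof}

\subsection{Higher Dimensions}

\begin{theorem}
\label{thm:hubs}
There are positive constants $c,d_0,N_0$ such that, for $p\geq1$, $d\geq d_0$, $N\geq N_0$ and $N^{-1/8}\leq\epsilon\leq4^{-p}/800$, the task $\Best(\epsilon)$ in $\R^d$ requires at least
\[
c\,4^{-p}\,\frac{\min\{2^{cd},\log N\}}{\epsilon^2}
\]
queries.
\end{theorem}

The construction nests stars like those in the lower bounds of \citet{BH18}. In high dimension, a set of very small probability can supply the neighbors of most test points. This lets us give each of many scales its own labels, after which we argue as for multi-armed bandits \citep{MT04}.

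\begin{proof}
\emph{The distribution.} For a small constant $c'>0$, set
\[
m=\min\{\lfloor c'd\rfloor,\lceil\log\log N\rceil\},\qquad B=100\cdot4^m,\qquad
H=\min\Big\{2^m,\Big\lfloor\frac{\log N}{2\log(2B)}\Big\rfloor\Big\}.
\]
Then $L=mH=\Omega(\min\{2^{c'd},\log N\})$. Choose unit vectors $u_1,\dots,u_B\in\R^{d-2}$ with pairwise distances at least $1.2$. Normalized random sign vectors have this property with positive probability.

A level-0 cluster is a single location, called a \emph{leaf}, of weight $W_0$. A level-$h$ cluster centered at $z$ consists of $B$ level-$(h-1)$ clusters centered at the points $z+100^hu_a$, and $m$ \emph{hubs}. For $0\leq s<m$, the hub of \emph{type} $(h,s)$ lies at $z+\frac sme_{d-1}$ and has weight $2^sW_{h-1}$. The cluster has weight $W_h=(B+2^m-1)W_{h-1}$. We take one level-$H$ cluster, with $W_H=1$. Then $W_0\geq N^{-1/2}$, and the hubs have total weight at most $H2^m/B\leq\frac1{100}$.

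A level-$(h-1)$ cluster has radius at most $100^h/50$. So in the order from a leaf, its own level-$(h-1)$ cluster comes first, then the hubs of its own level-$h$ cluster in order of $s$, and then everything else. The weight preceding the first hub of type $(h,s)$ is thus $2^sW_{h-1}$, the weight of that hub. Number the types $1,\dots,L$ lexicographically, and let $n_i\geq\sqrt N$ be $N$ times the weight of one hub of type $i$. We have $n_{i+1}\geq2n_i$, so each $k$ lies in at most four of the windows $V_i=(n_i/2,8n_i)$.

We now make three perturbations, each small enough to preserve the strict orders established before it. First, divide each leaf into $N^3$ \emph{sites} of equal weight, regard each hub as one site, and move the sites within $\R^{d-1}$ so that the distances from any site to the others are distinct and positive. Second, divide each site into two halves of equal weight with last coordinate $\sigma\eta$, where $\eta>0$ is small and $\sigma=\pm1$ is called the \emph{color}. A point then orders the sites independently of its color, and within a site it reaches the half of its own color first. Third, divide each half of a hub into $N^3$ distinct points of equal weight. This defines $\calD$.

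\emph{The targets.} Write labels as $\pm1$ and let $\gamma=20\cdot2^p\epsilon\leq2^{-p}/40$. A leaf point is labeled by its color. In instance $i$, hub points receive independent labels, with mean $\gamma\sigma$ on hubs of type $i$ and mean 0 on the others. In instance 0, all hub labels have mean 0. Let $b_k(x)$ be the average label of the $k$ nearest neighbors of $x$, and let $\rho_k=\E_x[f(x)b_k(x)]$. Since $\loss_k=2^{-p}\E_x(1-f(x)b_k(x))^p$,
\begin{equation}
\label{eq:taylor}
1-p\rho_k\leq2^p\loss_k\leq1-p\rho_k+2^p\max_xb_k(x)^2 .
\end{equation}

Fix $i\geq1$, and let $g$ equal $\gamma\sigma$ on hubs of type $i$ and 0 elsewhere. With probability $1-o(1)$, no two pool members share a leaf site or a hub point, and the following hold.
\begin{enumerate}
\item Each leaf and each half of a hub contains $1+o(1)$ times its expected number of pool members, by the Chernoff bound.
\item For all $x$ in the support and all $k\geq\sqrt N/2$, $b_k(x)$ is within $N^{-1/5}=o(\gamma)$ of the average of $g$ over the same neighbors. To see this, condition on the whole pool except the colors of its leaf members. This fixes all neighbor lists and leaves the labels independent with means $g$. Hoeffding's inequality and a union bound over the polynomially many pairs $(x,k)$ then apply.
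\item For all $k$, the test points in hubs contribute at most $\frac{\gamma}{100}+o(\gamma)$ to $\rho_k$ in absolute value. Here we condition on the pool and its labels, which fixes $b_k$. The hub points in the pool have total weight at most $N^{-2}$. The others have weights at most $N^{-3}$ and independent labels with means in $[-\gamma,\gamma]$, so Hoeffding's inequality applies again.
\end{enumerate}

Consider the contribution of the leaf points to $\rho_k$. For $k<\sqrt N/2$, all neighbors lie in the same leaf and do not depend on the color of the test point, so the contribution is 0. For $\sqrt N/2\leq k\leq n_i/2$, no neighbor has type $i$, so it is $o(\gamma)$. For $k\geq8n_i$, the two colors of a leaf site have the same neighbors outside the last site reached. Those common neighbors cancel, leaving at most $(1+o(1))\gamma n_i/(2k)+o(\gamma)\leq(\frac1{16}+o(1))\gamma$. Finally, for $k^*=\lceil3n_i/2\rceil$, a leaf point has $(\frac12+o(1))n_i$ neighbors of type $i$ and its own color, and $o(n_i)$ other neighbors of type $i$. So the contribution is at least $(0.33-o(1))\gamma$.

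Thus $\rho_{k^*}\geq0.3\gamma$ and $|b_{k^*}|\leq2\gamma$, while $\rho_k\leq0.1\gamma$ for $k\notin V_i$. For such $k$, \eqref{eq:taylor} gives
\[
\loss_k-\loss_{k^*}\geq2^{-p}(0.2\gamma-2^{p+2}\gamma^2)\geq2\epsilon .
\]
So in instance $i$, a correct algorithm outputs a value in $V_i$ with probability at least $\frac23-o(1)$.

\emph{Change of measure.} Suppose the algorithm makes at most $q$ queries. By averaging, there is an $i$ such that in instance 0 it queries at most $3q/L$ points of type $i$ in expectation, and outputs a value in $V_i$ with probability at most $12/L$. By the chain rule, the Kullback--Leibler divergence of its view in instance 0 from its view in instance $i$ is at most $3\gamma^2q/L$ nats. Pinsker's inequality gives
\[
\tfrac23-o(1)\leq12/L+\sqrt{3\gamma^2q/(2L)} .
\]
For large $d_0$ and $N_0$ we have $L\geq100$, and so $q=\Omega(L/\gamma^2)$.
\end{proof}

\appendix
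\section{Choosing $k$ for Hard Predictions}

With hard predictions, $k$-NN takes a majority vote and its loss is its error rate. \citet{BH18} show that estimating this loss for a given $k$ takes $\Omega(k)$ queries in general metric spaces. We show that merely choosing $k$ is expensive, already in the plane. The bound is tight, since labeling the pool and $O(\log N)$ fresh examples suffices.

\begin{theorem}
\label{thm:hard}
For hard predictions in $\R^2$, $\Best(\frac1{10})$ requires $\Omega(N)$ queries.
\end{theorem}

\begin{proof}
Write labels as $\pm1$. Let $n=N/4$ and $\gamma=c_1/\sqrt N$ for a large constant $c_1$. The distribution has four groups, each of probability $\frac14$.
\begin{enumerate}
\item The group $U$ has $N^3$ equally likely sites $u\in[0,1]$, with distinct distances from each site to the others. A site consists of the two points $(u,\sigma\eta)$, $\sigma=\pm1$, for a sufficiently small $\eta>0$. Such a point has label $\sigma$ and conditional probability $\frac{1+\sigma\gamma}{2}$.
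\item The second group is the single point $v=(10,1)$, with label $+1$.
\item The groups $Q_1$ and $Q_2$ are each uniform on $N^3$ points with second coordinate $-1$. Their first coordinates lie in $(10,10+\eta^2]$ and $(10+\eta^2,10+2\eta^2]$, respectively.
\end{enumerate}
The labels on $Q=Q_1\cup Q_2$ are independent. Their means on $(Q_1,Q_2)$ are $(-2\gamma,4\gamma)$ in instance 1 and $(2\gamma,-4\gamma)$ in instance 2. The order of the groups is $U,Q,v$ from a negative point of $U$, is $U,v,Q$ from a positive point of $U$, and is $v,Q,U$ from $v$. In each case $Q$ is traversed from left to right.

By the inequalities of Chebyshev and Kolmogorov, the following hold with probability at least $0.99$, with implied constants independent of $c_1$. Each group has $n\pm O(\sqrt N)$ pool members. No two pool members share a site of $U$ or a point of $Q$. The sum of the pool labels in $U$, and every prefix sum of the pool labels along $Q$, is within $O(\sqrt N)$ of its mean given the group sizes. As in property 3 in the proof of Theorem \ref{thm:hubs}, with probability $1-o(1)$ the test points in $Q$ also contribute $\frac14+o(1)$ to the error rate for every $k$.

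Take $c_1$ large enough that these $O(\sqrt N)$ terms are small compared with $\gamma n$. At $k=(1+t)n$ with $0\leq t\leq2$, the vote total of a negative point of $U$ is then $\gamma n\,(b(t)\pm\frac1{10})$. Here $b$ is piecewise linear, with values $(1,-1,3)$ at $t=0,1,2$ in instance 1 and $(1,3,-1)$ in instance 2. In instance 1 the total stays positive for $k>3n$. The positive points of $U$ are classified correctly for all $k\geq n$, and so is $v$ for all $k\leq3n$. For $k<n$, the two points of each site of $U$ receive the same prediction.

Hence the error rate is $\frac14+o(1)$ at $k=\lfloor2n\rfloor$ in instance 1, and at $k=\lfloor3n\rfloor$ in instance 2. It is at least $\frac38-o(1)$ for all $k\geq\frac52n$ in instance 1, and for all $k\leq\frac52n$ in instance 2. An algorithm for $\Best(\frac1{10})$ therefore distinguishes the instances with constant advantage. Each query contributes $O(\gamma^2)$ to the Kullback--Leibler divergence between them, so $\Omega(\gamma^{-2})=\Omega(N)$ queries are needed.
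\end{proof}

\end{document}
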